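# Discrete-time Mean-field Stochastic Linear-quadratic Control with a Worst-case Convex Risk of the Terminal Surplus, and a Financial Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tai and Tian solved a discrete-time mean-field asset-liability problem with quadratic cost by six Riccati equations, using only the first two conditional moments of the noise. We add to their cost a convex law-invariant functional of one scalar terminal surplus, bounded on bounded subsets of $L^2$. The sum is minimized in the worst case over all laws with the prescribed conditional noise moments and the prescribed initial mean and covariance. If a dual function of two variables attached to the functional is convex, the same six equations, with one scalar added to their terminal data, yield an affine feedback that is optimal among all strategies, even those that know the law. The condition holds for convex expected losses of at most quadratic growth and for continuous law-invariant coherent risk measures. It is also necessary for this conclusion to hold for every system. The main tool is a multi-period projection theorem: under an affine feedback, the surplus can have any law with the right mean and variance. An asset-liability example is solved explicitly.

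## 1 Introduction

This paper studies a discrete-time mean-field system with multiplicative noise, in which a controlled asset process follows an uncontrolled liability process, under criteria that need not be quadratic.

Mean-field linear-quadratic (LQ) problems were solved by Yong [2] in continuous time and by Elliott, Li and Ni [3] in discrete time. Li, Tai and Tian [1] include a liability and express the optimal control through six Riccati equations. Ni, Zhang and Li [4] and Song and Liu [5] treat indefinite weights. Qi et al. [6] allow several controllers with delayed information. Xiong and Xu [7] and Shao, Xu and Zhang [8] study random coefficients in continuous time. These are all LQ problems. In the model of [1] the noise is specified only through two conditional moments, so a criterion such as the expected deficit is not even determined by the data. It is then natural to take the worst law that the model allows.

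Worst-case optimization under moment information goes back to Scarf [9]. Popescu [10] proves that a linear function of a random vector with prescribed mean and covariance can have any law with the resulting mean and variance. This reduces one-period problems to two parameters. J. Y.-M. Li [11] computes the one-period worst case of law-invariant coherent risk measures. For several periods, the closest result we know is that of Chen, He and Zhang [12], who solve a portfolio problem for one particular loss, the second lower partial moment. Van Parys et al. [13] treat additive noise with worst-case risk constraints, and on a finite horizon they optimize within affine policies. Affine policies are proved optimal by Bertsimas, Iancu and Parrilo [14] for scalar systems with bounded additive disturbances, and by Taşkesen et al. [15] for quadratic costs with additive noise in Wasserstein balls.

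We keep the full system and cost of [1] and add a convex law-invariant functional $\Phi$ of a scalar terminal surplus, bounded on bounded subsets of $L^2$. The initial state is specified through its mean and covariance. Our results are as follows.

1. Popescu's property holds for every multi-affine function of the noise, although the moments are now prescribed conditionally on the whole past (Theorem 4.1).
2. If $\Phi$ is *regular* (Definition 3.1), an affine feedback built from the six Riccati equations minimizes the worst-case cost among all nonlinear, history-dependent and law-dependent strategies (Theorem 4.2). The weights may be those of [1], or indefinite ones for which the matrices inverted in the Riccati recursion are positive definite.
3. Regularity is necessary for this to hold for every system. Convex expected losses and coherent risk measures satisfying the above assumptions are regular (Proposition 3.1).

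The case $\Phi=0$ gives back the main theorem of [1] (Remark 4.1). To our knowledge, optimality for this class of criteria is new even without mean-field terms and liabilities. The conclusion can fail for a two-dimensional surplus or a nonconvex loss (Remark 4.2).

Section 2 states the problem and Section 3 collects the tools. Section 4 contains the main results, Section 5 applies them to asset-liability management, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

Fix $N,p\ge1$. For $k=0,\dots,N-1$, let $x_k,y_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$ satisfy

$$
\begin{aligned}
x_{k+1}&=A_kx_k+\bar A_k\mathbb Ex_k+B_ku_k+\bar B_k\mathbb Eu_k\\
&\quad+\sum_{i=1}^p\big(C^i_kx_k+\bar C^i_k\mathbb Ex_k+D^i_ku_k+\bar D^i_k\mathbb Eu_k\big)\xi^i_{k+1},\\
y_{k+1}&=F_ky_k+\bar F_k\mathbb Ey_k+\sum_{i=1}^p\big(G^i_ky_k+\bar G^i_k\mathbb Ey_k\big)\xi^i_{k+1}.
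\end{aligned}\tag{1}
$$

All matrices are deterministic. Write $z_k=(x_k^T,y_k^T)^T$ and let $z_0=\bar\zeta+\Xi\xi_0$, where $\Xi$ has full column rank. The vector $\xi_0$ is absent if $z_0$ is deterministic.

We regard $\xi_0,\dots,\xi_N$ as the coordinates of a Euclidean space $\Omega$. Let $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, with $\mathcal F_{-1}$ trivial. Let $\mathcal P$ be the set of all laws $P$ on $\Omega$ with finite second moments such that

$$
\mathbb E_P[\xi_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E_P[\xi_k\xi_k^T\mid\mathcal F_{k-1}]=I,\qquad k=0,\dots,N.\tag{2}
$$

The noises of [1] are $w_k=\xi^1_{k+1}$ and $v_k=\rho\xi^1_{k+1}+\sqrt{1-\rho^2}\,\xi^2_{k+1}$. Its multidimensional noises are standardized in the same way. Put

$$
\mathcal U_{ad}(P)=\{u: u_k\text{ is }\mathcal F_k\text{-measurable and }\mathbb E_P|u_k|^2<\infty\}.
$$

Thus $u_k$ is chosen before $w_k$ and $v_k$ are revealed, as the Riccati solution in [1] requires. Expectations in (1) are taken under $P$.

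With $|v|_M^2=v^TMv$ for symmetric $M$, the cost of [1] is

$$
J_P(u)=\sum_{k=0}^{N}\Big(\mathbb E_P|x_k-y_k|^2_{Q_k}+|\mathbb E_P(x_k-y_k)|^2_{\bar Q_k}\Big)+\sum_{k=0}^{N-1}\Big(\mathbb E_P|u_k|^2_{R_k}+|\mathbb E_Pu_k|^2_{\bar R_k}\Big),
$$

and its hypothesis is

$$
Q_k,\ Q_k+\bar Q_k\ge0,\qquad R_k,\ R_k+\bar R_k>0.\tag{3}
$$

Fix $h\in\mathbb R^n$ and call $s^u=h^T(x_N-y_N)$ the *surplus*. Let $\Phi$ be a real function on the laws on $\mathbb R$ with finite variance. We write $\Phi(X)$, or $\Phi_P(X)$, for its value at the law of $X$. Throughout we assume:

**(R)** $X\mapsto\Phi(X)$ is convex on $L^2(0,1)$ and bounded on bounded sets.

Any pair of random variables has a copy on $(0,1)$. Hence $\Phi$ is convex and continuous on $L^2$ of every probability space.

A *strategy* is a family $u=(u^P)_{P\in\mathcal P}$ with $u^P\in\mathcal U_{ad}(P)$. Its worst-case cost is

$$
\mathcal W(u)=\sup_{P\in\mathcal P}\big[J_P(u^P)+\Phi_P(s^{u^P})\big].
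$$

**Problem (MF-R).** *Find a strategy $u^o$ such that $\mathcal W(u^o)=V:=\inf_u\mathcal W(u)$.*

Since strategies may depend on the law,

$$
V=\sup_{P\in\mathcal P}\ \inf_{u\in\mathcal U_{ad}(P)}\big[J_P(u)+\Phi_P(s^u)\big].
$$

The optimal strategy found below does not depend on $P$. It is therefore also optimal for a controller who does not know $P$.

## 3 Preliminaries

We first isolate a finite-dimensional space on which second moments do not depend on the law. Set $\xi_k^0=1$ and let $\mathcal M_k$ be the span of the monomials $\xi_0^{i_0}\cdots\xi_k^{i_k}$, where superscripts denote components. We call the elements of $\mathcal M=\mathcal M_N$ *multi-affine*.

By (2) and successive conditioning, the monomials are orthonormal under every $P\in\mathcal P$. So for $X,Y\in\mathcal M$, the numbers $\mathbb EX$, $\mathbb E[XY]$ and the standard deviation $\operatorname{sd}X$ do not depend on $P$.

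Let $\mathcal V$ be the space of controls such that the components of each $u_k$ lie in $\mathcal M_k$. For $u\in\mathcal V$ the components of $z_k$ lie in $\mathcal M_k$, and $J(u):=J_P(u)$ does not depend on $P$. By induction, $\mathcal V$ contains every *affine feedback*, meaning every control with $u_k$ a fixed affine function of $(z_k,\mathbb Ez_k)$.

**Lemma 3.1.** *Fix $P\in\mathcal P$, suppose that $J_P$ is convex, and let $\Pi$ be the orthogonal projection of $L^2(P)$ onto $\mathcal M$, acting componentwise. For every $u\in\mathcal U_{ad}(P)$,*

$$
\Pi u\in\mathcal V,\qquad \Pi s^u=s^{\Pi u},\qquad J_P(u)\ge J(\Pi u).
$$

*Proof.* Let $X\in L^2(\mathcal F_k)$. Testing against monomials and using (2) gives

$$
\Pi X\in\mathcal M_k,\qquad \mathbb E\,\Pi X=\mathbb E_PX,\qquad \Pi(X\xi^i_{k+1})=(\Pi X)\xi^i_{k+1}.
$$

Applying $\Pi$ to (1) therefore gives $\Pi z^u=z^{\Pi u}$. The remainder $((I-\Pi)z^u,(I-\Pi)u)$ solves (1) with zero initial state and is orthogonal to $\mathcal M$. Hence $J_P(u)-J(\Pi u)$ is the purely quadratic part of $J_P$ evaluated at $(I-\Pi)u$. It is nonnegative by convexity. $\square$

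Next we describe $\Phi$ by two functions on the plane. On an atomless space put $\Phi^*(Y)=\sup_X\{\mathbb E[XY]-\Phi(X)\}$. By the Hardy–Littlewood inequality [16], the maximum of $\mathbb E[XY]$ over $X$ with a given law is the integral of the product of the two quantile functions. So $\Phi^*(Y)$ depends only on the law of $Y$, and

$$
\mathbb E[XY]\le\Phi(X)+\Phi^*(Y)
$$

on every probability space.

Averaging independent copies of $X$ gives $\Phi(\mathbb EX)\le\Phi(X)$. If $\mathbb EY=a$, it follows that $\Phi^*(a)\le\sup_{\mu\in\mathbb R}\{a\mu-\Phi(\mu)\}\le\Phi^*(Y)$. By convexity,

$$
\Phi^*\big(a+\vartheta(Y-a)\big)\le\Phi^*(Y),\qquad 0\le\vartheta\le1.\tag{4}
$$

Define

$$
\begin{aligned}
U(\mu,\sigma)&=\sup\{\Phi(\mu+\sigma Z):\mathbb EZ=0,\ \mathbb EZ^2=1\},\\
c(a,b)&=\inf\{\Phi^*(Y):\mathbb EY=a,\ \operatorname{sd}Y\ge b\},\qquad b\ge0.
\end{aligned}
$$

The function $U$ is finite, convex and even in $\sigma$, hence nondecreasing in $\sigma\ge0$. The function $c$ is nondecreasing in $b$ and satisfies $c\ge-\Phi(0)$. As in the one-period computation of [11], the identity $\Phi=\Phi^{**}$ and the Cauchy–Schwarz inequality give

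$$
U(\mu,\sigma)=\sup_{a\in\mathbb R,\,b\ge0}\{a\mu+b|\sigma|-c(a,b)\}.
$$

Thus the conjugate $U^*$ is the largest lower semicontinuous convex minorant of $c(a,|b|)$.

**Definition 3.1.** $\Phi$ is *regular* if the lower semicontinuous envelope $\bar c$ of $c$ is convex. Equivalently, $\bar c=U^*$ on $\mathbb R\times[0,\infty)$.

**Proposition 3.1.** *Under (R), $\Phi$ is regular in each of the following cases.*

*(i) $\Phi$ is concave with respect to mixtures of laws.*

*(ii) $\Phi(X)=\psi(\mathbb EX,\mathcal D(X))$. Here $\psi$ is finite, continuous, convex and nondecreasing in its second variable, and $\mathcal D\ge0$ is a nonzero continuous sublinear law-invariant functional that is unchanged by adding constants.*

*Proof.* (i) Let $Y_i$ be feasible for $c(a_i,b_i)$, $i=1,2$. Let $Y$ have the law of $Y_i$ conditionally on $E_i$, where $E_1,E_2$ form a partition with probabilities $t_1,t_2$. Then

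$$
\mathbb EY=\sum_it_ia_i,\qquad \operatorname{Var}Y\ge\sum_it_ib_i^2\ge\Big(\sum_it_ib_i\Big)^2.
$$

For any $X$, concavity gives

$$
\mathbb E[XY]-\Phi(X)\le\sum_it_i\big(\mathbb E[XY\mid E_i]-\Phi(X\mid E_i)\big)\le\sum_it_i\Phi^*(Y_i).
$$

So $c$ is convex, and hence so is $\bar c$.

(ii) Write $\mathcal D(X)=\sup_{Z\in\mathcal Z}\mathbb E[XZ]$, where $\mathcal Z=\partial\mathcal D(0)$ is a bounded set of centered variables. With $\kappa=\sup_{\mathcal Z}\operatorname{sd}Z>0$ we have $U(\mu,\sigma)=\psi(\mu,\kappa|\sigma|)$. For $Z\in\mathcal Z$ and $b\ge0$,

$$
\Phi^*(a+bZ/\kappa)\le\sup_{\mu,\,d\ge0}\{a\mu+bd/\kappa-\psi(\mu,d)\}=U^*(a,b).
$$

Letting $\operatorname{sd}Z\to\kappa$ gives $\bar c\le U^*$. The reverse inequality always holds. $\square$

Case (i) contains $\mathbb E\varphi(X)$ for every convex $\varphi$ of at most quadratic growth, conditional value-at-risk, and nonnegative combinations of these. Case (ii) contains mean absolute deviation and semivariance. With $\mathcal D(X)=\Phi(X-\mathbb EX)$, it also contains every continuous law-invariant coherent risk measure on $L^2$.

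## 4 Closed-loop Worst-case Optimal Control via Riccati Equations

We first construct a two-parameter family of feedbacks. We then determine the laws that the surplus can have, and use them to show that a member of the family is optimal.

### 4.1 Affine Feedback Control

Stack the coefficients as

$$
\mathbf A^0_k=\operatorname{diag}(A_k,F_k),\quad \mathbf B^0_k=\binom{B_k}{0},\quad \mathbf A^i_k=\operatorname{diag}(C^i_k,G^i_k),\quad \mathbf B^i_k=\binom{D^i_k}{0}\quad(i\ge1),
$$

$$
\mathbf Q_k=\begin{pmatrix}Q_k&-Q_k\\-Q_k&Q_k\end{pmatrix},\qquad \mathbf h=\binom{h}{-h}.
$$

A hat denotes the sum of a matrix and its barred counterpart, for example $\hat R_k=R_k+\bar R_k$. For $\lambda\ge0$ consider

$$
\begin{aligned}
S_k&=\mathbf Q_k+\sum_{i=0}^p(\mathbf A^i_k)^TS_{k+1}\mathbf A^i_k-H^{(1)}_k(W^{(1)}_k)^{-1}(H^{(1)}_k)^T,&S_N&=\mathbf Q_N+\lambda\mathbf h\mathbf h^T,\\
T_k&=\hat{\mathbf Q}_k+\sum_{i=0}^p(\hat{\mathbf A}^i_k)^T\Gamma^i_{k+1}\hat{\mathbf A}^i_k-H^{(2)}_k(W^{(2)}_k)^{-1}(H^{(2)}_k)^T,&T_N&=\hat{\mathbf Q}_N,
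\end{aligned}\tag{5}
$$

where $\Gamma^0_k=T_k$, $\Gamma^i_k=S_k$ for $i\ge1$, and

$$
\begin{aligned}
W^{(1)}_k&=R_k+\sum_{i=0}^p(\mathbf B^i_k)^TS_{k+1}\mathbf B^i_k,&H^{(1)}_k&=\sum_{i=0}^p(\mathbf A^i_k)^TS_{k+1}\mathbf B^i_k,\\
W^{(2)}_k&=\hat R_k+\sum_{i=0}^p(\hat{\mathbf B}^i_k)^T\Gamma^i_{k+1}\hat{\mathbf B}^i_k,&H^{(2)}_k&=\sum_{i=0}^p(\hat{\mathbf A}^i_k)^T\Gamma^i_{k+1}\hat{\mathbf B}^i_k.
\end{aligned}
$$

The three distinct blocks of $S_k$ and the three of $T_k$ satisfy the six equations of [1]. Only the term $\lambda\mathbf h\mathbf h^T$ has been added. In place of (3) we use the following weaker hypothesis.

**(H)** For $\lambda=0$, all $W^{(1)}_k$ and $W^{(2)}_k$ are positive definite.

Put

$$
L_k=-(W^{(1)}_k)^{-1}(H^{(1)}_k)^T,\qquad \hat L_k=-(W^{(2)}_k)^{-1}(H^{(2)}_k)^T,
$$

$$
q_N=\mathbf h,\qquad q_k=(\hat{\mathbf A}^0_k+\hat{\mathbf B}^0_k\hat L_k)^Tq_{k+1}.
$$

For $a\in\mathbb R$ define

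$$
u^{a,\lambda}_k=L_k(z_k-\mathbb Ez_k)+\hat L_k\mathbb Ez_k-\tfrac a2(W^{(2)}_k)^{-1}(\hat{\mathbf B}^0_k)^Tq_{k+1}.\tag{6}
$$

The next lemma is standard LQ theory in the manner of [1, 3, 4].

**Lemma 4.1.** *Condition (3) implies (H). Under (H), every $J_P$ is strictly convex, and the following hold.*

*(i) For $0\le\lambda<\infty$, the feedback (6) is well defined. Under every $P\in\mathcal P$ it is the unique minimizer of $J_P(u)+a\mathbb E_Ps^u+\lambda\operatorname{Var}_Ps^u$. The minimum is*

$$
\mathcal J(a,\lambda)=\operatorname{tr}(\Xi^TS_0\Xi)+|\bar\zeta|^2_{T_0}+aq_0^T\bar\zeta-\frac{a^2}4\sum_{k=0}^{N-1}\big|(\hat{\mathbf B}^0_k)^Tq_{k+1}\big|^2_{(W^{(2)}_k)^{-1}}.
$$

*(ii) The coefficients in (6) converge as $\lambda\to\infty$. The limiting feedback $u^{a,\infty}$ is the unique minimizer of $J(u)+a\mathbb Es^u$ among the elements of $\mathcal V$ with the least $\operatorname{Var}s^u$.*

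*Proof.* See the Appendix.

We shall use the concave function

$$
\Lambda(a,b)=\inf_{u\in\mathcal V}\{J(u)+a\mathbb Es^u+b\operatorname{sd}s^u\}.\tag{7}
$$

Under (H), $J$ grows quadratically on $\mathcal V$, so $\Lambda$ is finite on $\mathbb R^2$ and hence continuous. Since $b\sigma=\inf_{\lambda>0}\{\lambda\sigma^2+b^2/(4\lambda)\}$ for $b,\sigma\ge0$, it is computed from (5) by

$$
\Lambda(a,b)=\inf_{\lambda>0}\Big\{\mathcal J(a,\lambda)+\frac{b^2}{4\lambda}\Big\},\qquad b\ge0.
$$

### 4.2 Attainable Laws of the Surplus

**Theorem 4.1.** *Let $Y\in\mathcal M$, and let $\nu$ be any law on $\mathbb R$ with the same mean and variance as $Y$. Then $Y$ has law $\nu$ under some $P\in\mathcal P$. If $\nu$ has finite support, $P$ can be chosen with finite support.*

*Proof.* See the Appendix.

For a single noise vector this is Popescu's theorem [10]. One cannot simply apply that theorem to the vector of all monomials. The monomials are functionally dependent, and (2) imposes a constraint after every history.

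For $u\in\mathcal V$ we have $s^u\in\mathcal M$, so Theorem 4.1 gives

$$
\mathcal W(u)=J(u)+U(\mathbb Es^u,\operatorname{sd}s^u).\tag{8}
$$

### 4.3 Optimal Control via Duality

Applied to a dual variable instead of the surplus, Theorem 4.1 also yields a lower bound for arbitrary strategies. From now on, $(a,b)$ ranges over $\mathbb R\times[0,\infty)$.

**Proposition 4.1.** *Assume (R), and let every $J_P$ be convex. Then*

$$
\inf_{u\in\mathcal V}\mathcal W(u)=\sup_{a,b}\{\Lambda(a,b)-U^*(a,b)\},\tag{9}
$$

$$
V=\sup_{a,b}\{\Lambda(a,b)-c(a,b)\}.\tag{10}
$$

*The supremum in (9) is attained when it is finite.*

*Proof.* See the Appendix.

We can now state the main result.

**Theorem 4.2.** *Assume (R).*

*(i) Let (H) hold, for instance under (3). Then $\mathcal W$ has a unique minimizer $u^*$ on $\mathcal V$, and $u^*$ is the feedback $u^{a^*,\lambda^*}$ of (6). Here $(a^*,b^*)$ is a maximizer in (9) and, with $\sigma^*=\operatorname{sd}s^{u^*}$,*

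$$
\lambda^*=\frac{b^*}{2\sigma^*}\quad\text{if }\sigma^*>0,\qquad \lambda^*=\infty\quad\text{if }\sigma^*=0.
$$

*(ii) If in addition $\Phi$ is regular, then $u^*$ solves Problem (MF-R):*

$$
\sup_{P\in\mathcal P}\big[J_P(u^*)+\Phi_P(s^{u^*})\big]=\sup_{P\in\mathcal P}\ \inf_{u\in\mathcal U_{ad}(P)}\big[J_P(u)+\Phi_P(s^u)\big].
$$

*(iii) If $\Phi$ is not regular, there is a system satisfying (3) for which no affine feedback solves Problem (MF-R).*

*Proof.* See the Appendix.

For regular $\Phi$, the problem thus reduces to minimizing (8) over the two numbers $(a,\lambda)$, whatever the horizon and the dimensions.

**Remark 4.1.** Suppose that $\Phi$ depends only on the mean and the variance, so that $\Phi(X)=U(\mathbb EX,\operatorname{sd}X)$. Lemma 3.1 gives $J_P(u)+\Phi_P(s^u)\ge\mathcal W(\Pi u)$. Hence $u^*$ is optimal under every single $P$, and it is unique by strict convexity. For $\Phi=0$ one has $a^*=b^*=0$ and $u^*=u^{0,0}$. This recovers Theorems 4.2 and 4.3 of [1].

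**Remark 4.2.** Neither the scalar surplus nor convexity can be dropped, even if strategies are not allowed to depend on $P$. Take $N=2$, $p=1$, $y=0$, $x_1=x_0\xi_1$ and $J_P(u)=\mathbb E_P(u_0^2+u_1^2)$.

(a) Let $x_0=(1,0)^T$ and $x_2=x_1+(0,u_1)^T=(\xi_1,u_1)^T$. Add the expectation of the convex loss $2(|x_2^1|-1-x_2^2)^+$.

The control $u_0=0$, $u_1=\min\{(|\xi_1|-1)^+,1\}$ has realized cost at most $\xi_1^2/3$, so its worst-case cost is at most $1/3$. Now let $P(\xi_1=3)=P(\xi_1=-3)=1/18$ and $P(\xi_1=0)=8/9$. Every affine control $u_1=\alpha+\beta\xi_1$ then costs at least
$$
\alpha^2+\tfrac29(2-\alpha)\ge\tfrac{35}{81}>\tfrac13.
$$

(b) Let $x_0=1$, $x_2=\xi_1+u_1$ and $\Phi(X)=P(X\notin\mathbb Z)$. Rounding $\xi_1$ to the nearest integer costs at most $1/4$. Under Gaussian noise every affine control costs at least $1$.

**Remark 4.3.** Irregular functionals exist. Let $Z_1,Z_2$ have mean $0$, variance $1$ and different laws. Their maximal correlation $r$ is less than $1$. Let $\mathcal Z_i$ be the closed convex hull of the copies of $Z_i$, and let $\Phi$ be the support function of $(1+\mathcal Z_1)\cup(-1+\mathcal Z_2)$.

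Then $U=|\mu|+|\sigma|$, so $U^*(0,1)=0$. If $\Phi^*(Y)<\infty$ and $\mathbb EY=2t-1$, then $Y-\mathbb EY\in t\mathcal Z_1+(1-t)\mathcal Z_2$. Hence $\operatorname{Var}Y\le1-2t(1-t)(1-r)$, and $\bar c(0,1)=\infty$.

In portfolio problems the quadratic cost is often absent. The following version covers this case.

**Theorem 4.3.** *Let $Q_k$, $Q_k+\bar Q_k$, $R_k$ and $R_k+\bar R_k$ be positive semidefinite, and let $\Phi$ satisfy (R) and be regular. Suppose that $\Lambda$ is finite near a point $(a_0,b_0)$ with $b_0>0$ and $U^*(a_0,b_0)<\infty$. Then $V=\inf_{\mathcal V}\mathcal W>-\infty$. Moreover, the feedbacks $u^\varepsilon$ given by Theorem 4.2 for the weights $R_k+\varepsilon I$ satisfy $\mathcal W(u^\varepsilon)\to V$ as $\varepsilon\downarrow0$.*

*Proof.* See the Appendix.

## 5 An Example

We apply Theorem 4.3 to the asset-liability market of [1], with a pure risk criterion.

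### 5.1 Example Setting

Scalar assets and liabilities start from deterministic values and evolve by

$$
x_{k+1}=r_kx_k+\mathsf B_ku_k,\qquad y_{k+1}=f_ky_k,\qquad r_k>0.
$$

The row vector $\mathsf B_k$ of excess returns has deterministic conditional mean $e_k$ and conditional covariance $\Sigma_k>0$. Nothing else is known about it. Writing $\mathsf B_k=e_k+\xi_{k+1}^T\Sigma_k^{1/2}$ puts the model in the form (1). Take $J=0$ and $s^u=x_N-y_N$. Define

$$
\theta_k=e_k\Sigma_k^{-1}e_k^T,\qquad d_k=\frac{\Sigma_k^{-1}e_k^T}{1+\theta_k},\qquad \Theta=\prod_{k=0}^{N-1}(1+\theta_k)-1,
$$

$$
s_k=x_k\prod_{j=k}^{N-1}r_j-y_k\prod_{j=k}^{N-1}f_j,
$$

and assume $\Theta>0$.

**Theorem 5.1.** *Let $\Phi$ satisfy (R) and be regular, with $U$ nonincreasing in $\mu$. Suppose that $g(t)=U(s_0+\sqrt\Theta\,t,t)$ tends to $\infty$ as $t\to\infty$, and let $t^*$ minimize $g$ on $[0,\infty)$. Then $V=g(t^*)$, and an optimal strategy is*

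$$
u_k=\frac{\gamma-s_k}{\prod_{j>k}r_j}\,d_k,\qquad \gamma=s_0+\frac{1+\Theta}{\sqrt\Theta}\,t^*.\tag{11}
$$

Rule (11) is the mean-variance policy of Li and Ng [17]. What the theorem adds is its worst-case optimality for all these criteria.

*Proof.* Let $Z=\prod_k(1-\mathsf B_kd_k)$. Each factor has conditional mean and conditional second moment $1/(1+\theta_k)$, and is conditionally orthogonal to $\mathsf B_k$. Hence

$$
\mathbb EZ=\mathbb EZ^2=\frac1{1+\Theta},\qquad \mathbb E[Z(s^u-s_0)]=0\quad(u\in\mathcal V).
$$

The Cauchy–Schwarz inequality gives

$$
|\mathbb Es^u-s_0|\le\sqrt\Theta\,\operatorname{sd}s^u.\tag{12}
$$

By (8), $\mathcal W(u)\ge g(\operatorname{sd}s^u)\ge g(t^*)$ on $\mathcal V$. Under (11) we have $\gamma-s_N=(\gamma-s_0)Z$. The surplus then has mean $s_0+\sqrt\Theta\,t^*$ and standard deviation $t^*$, so (11) attains $g(t^*)$.

It remains to check the hypothesis of Theorem 4.3. By (12), $\Lambda$ is finite wherever $b\ge|a|\sqrt\Theta$. Choose $t>0$ with $g(t)>g(0)$, and a subgradient $(a_0,b_0)$ of $U$ at $(s_0+\sqrt\Theta\,t,t)$. Then $U^*(a_0,b_0)<\infty$, $a_0\le0$ and $a_0\sqrt\Theta+b_0>0$. Thus $b_0>|a_0|\sqrt\Theta$, as required. $\square$

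### 5.2 Numerical Results

Use the three-period return data of [1]:

$$
e_k=(0.2,\ 0.3,\ 0.4),\qquad \Sigma_k=\begin{pmatrix}1&0.2&0.3\\0.2&1&0.6\\0.3&0.6&1\end{pmatrix}.
$$

Then $\theta_k=1003/5820$, $\Theta\approx0.6112$ and $d_k\approx(0.0733,\ 0.0777,\ 0.2726)^T$.

Let $s_0>0$ and $\Phi(X)=\mathbb E[-X+4\max(-X,0)]$, which rewards the surplus and penalizes a deficit. Scarf's bound [9] gives

$$
U(\mu,\sigma)=-3\mu+2\sqrt{\mu^2+\sigma^2}.
$$

Since $2\sqrt{1+\Theta}>3\sqrt\Theta$, Theorem 5.1 applies and yields

$$
t^*\approx1.0131\,s_0,\qquad \gamma\approx3.0879\,s_0,\qquad V\approx-1.2590\,s_0.
$$

For comparison, the riskless strategy costs $-s_0$. By Theorem 4.1, the worst case for (11) is attained on a finite scenario tree. On this tree the surplus takes only two values, approximately $\pm2.0586\,s_0$, and the deficit has probability about $0.0647$.

## 6 Conclusion

When the noise is known only through two conditional moments, the six Riccati equations of [1] solve the worst-case problem for every regular convex law-invariant criterion of a scalar surplus that satisfies (R). No strategy has a smaller worst-case cost, even with knowledge of the law. Regularity is exactly the condition under which this holds for all systems. Criteria involving several surpluses can require nonlinear controls, and we leave their solution open.

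## Appendix

We use the following published results.

* **Mixtures** [18, 19]. Every law on $\mathbb R$ with finite variance is a mixture of laws with at most three atoms, each having the same mean and variance as the given law.
* **Selection** (Jankov–von Neumann; see [20]). A Borel subset of a product of Polish spaces has a universally measurable selector on its projection.
* **Fenchel duality** [21]. Let $\phi$ and $\Psi$ be finite continuous convex functions on Hilbert spaces, and let $s$ be a continuous affine map between them. Then
$$
\inf_u\{\phi(u)+\Psi(s(u))\}=\sup_Y\Big\{\inf_u[\phi(u)+\langle Y,s(u)\rangle]-\Psi^*(Y)\Big\},
$$
and the supremum is attained when it is finite.
* **Minimax** [22]. For a continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum can be interchanged.

### Proof of Lemma 4.1

When $W_k^{(1)}>0$,

$$
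|z|^2_{S_k}=\min_u\Big\{|z|^2_{\mathbf Q_k}+|u|^2_{R_k}+\sum_{i=0}^p|\mathbf A^i_kz+\mathbf B^i_ku|^2_{S_{k+1}}\Big\}.
$$

The same formula holds for $T_k$, with hats and $\Gamma^i_{k+1}$. Under (3), backward induction gives $S_k,T_k\ge0$ and hence (H). Under (H), the same induction shows that $S_k,T_k,W_k^{(1)},W_k^{(2)}$ dominate their values at $\lambda=0$. So (6) is well defined.

Write $\tilde X=X-\mathbb EX$. By (1) and (2),

$$
\mathbb E|\tilde z_{k+1}|^2_{S_{k+1}}+|\mathbb Ez_{k+1}|^2_{T_{k+1}}=\sum_{i=0}^p\Big(\mathbb E|\mathbf A^i_k\tilde z_k+\mathbf B^i_k\tilde u_k|^2_{S_{k+1}}+|\hat{\mathbf A}^i_k\mathbb Ez_k+\hat{\mathbf B}^i_k\mathbb Eu_k|^2_{\Gamma^i_{k+1}}\Big).
$$

Put $\delta_k=u_k-L_k\tilde z_k-\hat L_k\mathbb Ez_k$. Completing the squares and summing over $k$ gives

$$
J_P(u)+\lambda\operatorname{Var}s^u=\operatorname{tr}(\Xi^TS_0\Xi)+|\bar\zeta|^2_{T_0}+\sum_{k=0}^{N-1}\Big(\mathbb E|\tilde\delta_k|^2_{W^{(1)}_k}+|\mathbb E\delta_k|^2_{W^{(2)}_k}\Big).
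$$

The recursion for $\mathbb Ez_k$ gives

$$
\mathbb Es^u=q_0^T\bar\zeta+\sum_{k=0}^{N-1}q_{k+1}^T\hat{\mathbf B}^0_k\mathbb E\delta_k.
$$

The map $u\mapsto\delta$ is an affine bijection of $\mathcal U_{ad}(P)$. Taking $\lambda=0$ proves strict convexity, and minimizing over $\delta$ proves (i).

For (ii), note that $J+a\mathbb Es$ is strictly convex and coercive on the finite-dimensional space $\mathcal V$. The nonnegative quadratic polynomial $\operatorname{Var}s$ attains its minimum on an affine subspace. Let $u^\infty$ minimize $J+a\mathbb Es$ on that subspace. Then

$$
(J+a\mathbb Es)(u^{a,\lambda})+\lambda\big(\operatorname{Var}s^{u^{a,\lambda}}-\operatorname{Var}s^{u^\infty}\big)\le(J+a\mathbb Es)(u^\infty).
$$

So the controls $u^{a,\lambda}$ are bounded, and each limit point as $\lambda\to\infty$ equals $u^\infty$.

Apply this to the problem started at time $k$ from a state with covariance $I$ and arbitrary mean. Its first control is (6), so each coefficient in (6) converges. A closed-loop control depends continuously on its coefficients, and therefore $u^{a,\infty}=u^\infty$. $\square$

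### Proof of Theorem 4.1

List the components of $\xi_0,\dots,\xi_N$ in order as $\eta_1,\dots,\eta_r$. Call a law *standard* if each $\eta_l$ has conditional mean $0$ and conditional variance $1$ given its predecessors. Standard laws belong to $\mathcal P$, and $Y$ is affine in each $\eta_l$ separately.

*Step 1: laws with at most three atoms.* Let $\nu$ be carried by distinct points $t_1,t_2,t_3$. Let $\ell_1,\ell_2,\ell_3$ be the quadratic Lagrange polynomials at these points. Since the first two moments agree,

$$
\mathbb E\ell_i(Y)=\int\ell_i\,d\nu=\nu(\{t_i\})\ge0.
$$

It suffices to prove the following claim, because then $P(Y=t_i)=\mathbb E\ell_i(Y)$.

*Claim.* If $Y$ is affine in each of $\eta_1,\dots,\eta_r$ and $\mathbb E\ell_i(Y)\ge0$ for $i=1,2,3$, then $Y\in\{t_1,t_2,t_3\}$ almost surely under some finitely supported standard law.

We use induction on $r$. If $r=0$, then $Y$ is a constant $t$. Interpolating the polynomial $(\cdot-t)^2$ gives $\sum_i\ell_i(t)(t_i-t)^2=0$. The numbers $\ell_i(t)$ are nonnegative and sum to $1$, so $t$ is one of the $t_i$.

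For $r\ge1$, write $Y=Y'+\eta_1Y''$, where $Y'$ and $Y''$ depend only on $\eta_2,\dots,\eta_r$. For $\eta\in\mathbb R$ put

$$
g_i(\eta)=\mathbb E\,\ell_i(Y'+\eta Y'').
$$

These are polynomials of degree at most two, with sum $1$. We seek a finitely supported law of $\eta_1$, with mean $0$ and variance $1$, carried by the set where all three $g_i$ are nonnegative. For a single quadratic inequality, such a splitting is familiar from the rank-one decomposition of Sturm and Zhang [23]. Three inequalities can be met here because of the following relation.

For $\{i,j,l\}=\{1,2,3\}$, interpolation gives

$$
(t-t_l)^2=(t_i-t_l)^2\ell_i(t)+(t_j-t_l)^2\ell_j(t).
$$

Therefore

$$
(t_i-t_l)^2g_i+(t_j-t_l)^2g_j\ge0\quad\text{on }\mathbb R.\tag{13}
$$

Write $g_i(\eta)=\tilde g_i(\eta,\eta^2)$ with $\tilde g_i$ affine on $\mathbb R^2$. Then $\tilde g_i(0,1)=\mathbb E\ell_i(Y)\ge0$. The set $\mathcal K=\{(\alpha,\beta):\beta\ge\alpha^2\}$ is the convex hull of the parabola, so (13) holds for the $\tilde g_i$ throughout $\mathcal K$.

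Suppose first that every $g_i$ has degree at most one. The left side of (13) is then constant, so any two slopes either both vanish or have opposite signs. For three slopes this forces all of them to vanish. The $g_i$ are nonnegative constants, and $\eta_1=\pm1$ with equal probabilities works.

Otherwise some $g_i$ has a negative coefficient of $\eta^2$, since these coefficients sum to zero. The convex set

$$
\mathcal C=\mathcal K\cap\{\tilde g_1\ge0,\ \tilde g_2\ge0,\ \tilde g_3\ge0\}
$$

is then compact, and it contains $(0,1)$.

Suppose that an extreme point of $\mathcal C$ lies in the interior of $\mathcal K$. Then two functions $\tilde g_i,\tilde g_j$ with linearly independent gradients vanish there. Their combination in (13) is a nonconstant affine function that is nonnegative on $\mathcal K$ and zero at an interior point. This is impossible.

So all extreme points of $\mathcal C$ lie on the parabola. By the theorems of Minkowski and Carathéodory, $(0,1)$ is a convex combination of at most three points $(\eta,\eta^2)\in\mathcal C$. This combination is the required law of $\eta_1$.

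In either case, at each atom $\eta$ apply the induction hypothesis to $Y'+\eta Y''$. Use the resulting law as the conditional law of $(\eta_2,\dots,\eta_r)$. This proves the claim.

*Step 2: general laws.* Apart from square integrability, (2) says that

$$
\mathbb E_P[\mathbf 1_E\,\xi_k]=0,\qquad \mathbb E_P[\mathbf 1_E(\xi_k\xi_k^T-I)]=0
$$

for all $E$ in a countable algebra generating $\mathcal F_{k-1}$. So $\mathcal P$ is a Borel set of laws. It is closed under mixtures by Fubini's theorem, since $\mathbb E_P|\xi_k|^2$ is constant on $\mathcal P$.

If $\nu$ has finite support, the laws on that support with the same mean and variance form a polytope. Its vertices have at most three atoms. A finite mixture of the laws from Step 1 then gives a finitely supported $P$.

In general, write $\nu=\int\tau\,\pi(d\tau)$ by the mixture theorem. The set $\{(\tau,P):P\in\mathcal P,\ P\circ Y^{-1}=\tau\}$ is Borel. By Step 1, its section is nonempty for $\pi$-almost every $\tau$. Choose a universally measurable selector $\tau\mapsto P_\tau$ and put $P=\int P_\tau\,\pi(d\tau)$. $\square$

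### Proof of Proposition 4.1

*Formula (9).* By (7), (8) and Fenchel's inequality, $\Lambda(a,b)-U^*(a,b)\le\mathcal W(u)$ for all $u\in\mathcal V$.

For the converse, assume that $\inf_{\mathcal V}\mathcal W$ is finite. The function $\Psi(X)=U(\mathbb EX,\operatorname{sd}X)$ is finite and convex on $\mathcal M$, and its conjugate is $U^*(\mathbb EY,\operatorname{sd}Y)$. Fenchel duality gives $Y\in\mathcal M$ such that

$$
\inf_{\mathcal V}\mathcal W=\inf_{u\in\mathcal V}\{J(u)+\mathbb E[Ys^u]\}-U^*(\mathbb EY,\operatorname{sd}Y)\le(\Lambda-U^*)(\mathbb EY,\operatorname{sd}Y).
$$

The last step is the Cauchy–Schwarz inequality. This proves (9) and the attainment.

*The inequality $\le$ in (10).* Fix $P$. Apply Fenchel duality with $\Phi$ regarded as a function on $L^2$ of the atomless space $\Omega\times(0,1)$:

$$
\inf_{u\in\mathcal U_{ad}(P)}\{J_P(u)+\Phi_P(s^u)\}=\sup_Y\Big\{\inf_{u\in\mathcal U_{ad}(P)}\big[J_P(u)+\mathbb E[Ys^u]\big]-\Phi^*(Y)\Big\}.
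$$

Restrict the inner infimum to $\mathcal V$ and use the Cauchy–Schwarz inequality. The expression in braces is then at most $(\Lambda-c)(\mathbb EY,\operatorname{sd}Y)$.

*The inequality $\ge$ in (10).* Fix $(a,b)$ with $\Lambda(a,b)>-\infty$, and fix $Y$ with $\mathbb EY=a$, $\operatorname{sd}Y\ge b$ and $\Phi^*(Y)<\infty$. The set

$$
\mathcal Y=\{Y'\in\mathcal M:\mathbb EY'=a,\ \operatorname{sd}Y'\le b\}
$$

is compact and convex. For $u\in\mathcal V$,

$$
\max_{Y'\in\mathcal Y}\mathbb E[Y's^u]=a\mathbb Es^u+b\operatorname{sd}s^u.
$$

By the minimax theorem and upper semicontinuity on $\mathcal Y$, there is $Y^0\in\mathcal Y$ such that

$$
J(u)+\mathbb E[Y^0s^u]\ge\Lambda(a,b)\qquad\text{for all }u\in\mathcal V.\tag{14}
$$

Choose $\vartheta\in[0,1]$ with $\operatorname{sd}Y^0=\vartheta\operatorname{sd}Y$. By Theorem 4.1 there is $P\in\mathcal P$ under which $Y^0$ has the law of $a+\vartheta(Y-a)$. By (4), $\Phi^*(Y^0)\le\Phi^*(Y)$ under this law. For every $u\in\mathcal U_{ad}(P)$, Lemma 3.1 and (14) now give

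$$
\begin{aligned}
J_P(u)+\Phi_P(s^u)&\ge J_P(u)+\mathbb E_P[Y^0s^u]-\Phi^*(Y)\\
&\ge J(\Pi u)+\mathbb E[Y^0s^{\Pi u}]-\Phi^*(Y)\\
&\ge\Lambda(a,b)-\Phi^*(Y).
\end{aligned}
$$

Hence $V\ge\Lambda(a,b)-\Phi^*(Y)$. Taking the supremum over $Y$ and $(a,b)$ proves (10). $\square$

### Proof of Theorem 4.2

(i) By Lemma 4.1, $J$ is a strictly convex quadratic function on $\mathcal V$. The second term in (8) is finite and convex, so it has an affine minorant. Hence $\mathcal W$ has a unique minimizer $u^*$ on $\mathcal V$. For a maximizer $(a^*,b^*)$ in (9),

$$
\begin{aligned}
\mathcal W(u^*)&=\Lambda(a^*,b^*)-U^*(a^*,b^*)\\
&\le J(u^*)+a^*\mathbb Es^{u^*}+b^*\sigma^*-U^*(a^*,b^*)\le\mathcal W(u^*).
\end{aligned}
$$

So $u^*$ attains the infimum (7) at $(a^*,b^*)$.

If $\sigma^*>0$, then $\lambda^*\sigma^2+\lambda^*(\sigma^*)^2\ge b^*\sigma$ for all $\sigma$, with equality at $\sigma^*$. Thus $u^*$ minimizes $J+a^*\mathbb Es+\lambda^*\operatorname{Var}s$ on $\mathcal V$, and Lemma 4.1(i) identifies it. This passage to an auxiliary LQ problem follows the embedding idea of [17].

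If $\sigma^*=0$, then $u^*$ minimizes $J+a^*\mathbb Es$ subject to $\operatorname{Var}s=0$, and Lemma 4.1(ii) applies.

(ii) By regularity there are $(a_j,b_j)\to(a^*,b^*)$ with $c(a_j,b_j)\to U^*(a^*,b^*)$. Since $\Lambda$ is continuous, (10) gives

$$
V\ge\Lambda(a^*,b^*)-U^*(a^*,b^*)=\mathcal W(u^*)\ge V.
$$

(iii) Choose $(a_0,b_0)$ with $U^*(a_0,b_0)<\bar c(a_0,b_0)$. Take $N=n=p=1$, $m=2$, $h=1$, $x_0=1$ and $y=0$. For $\omega>0$ let

$$
x_1=(2\omega a_0x_0+u_0^1)+(2\omega b_0x_0+u_0^2)\xi_1,\qquad J(u)=\frac{|u_0|^2}{4\omega},
$$

where $u_0^1,u_0^2$ are the components of $u_0$. Condition (3) holds. Minimizing over these two numbers gives

$$
\Lambda(a,b)=\omega(a_0^2+b_0^2)-\omega(a-a_0)^2-\omega\big((b_0-b)^+\big)^2.
$$

By (9), $\min_{\mathcal V}\mathcal W\ge\omega(a_0^2+b_0^2)-U^*(a_0,b_0)$. Since $c$ is nondecreasing in $b$, (10) gives

$$
V=\omega(a_0^2+b_0^2)-\inf_{a,b}\big\{c(a,b)+\omega(a-a_0)^2+\omega(b-b_0)^2\big\}.
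$$

As $c$ is bounded below, the last infimum increases to $\bar c(a_0,b_0)$ when $\omega\to\infty$. For large $\omega$ we therefore have $V<\min_{\mathcal V}\mathcal W$. Every affine feedback lies in $\mathcal V$, so none is optimal. $\square$

### Proof of Theorem 4.3

Every $J_P$ is convex, so Proposition 4.1 applies. The value in (9) is finite, because $(\Lambda-U^*)(a_0,b_0)$ is finite. Let $(a^*,b^*)$ attain it.

For $0<t\le1$, the point $(1-t)(a^*,b^*)+t(a_0,b_0)$ lies in the interior of the set where the concave function $\Lambda$ is finite. So $\Lambda$ is continuous there. As in the proof of Theorem 4.2(ii), $V$ is at least the value of $\Lambda-U^*$ at this point. By concavity,

$$
V\ge(1-t)\inf_{\mathcal V}\mathcal W+t(\Lambda-U^*)(a_0,b_0).
$$

Letting $t\downarrow0$ gives $V=\inf_{\mathcal V}\mathcal W$. Finally, for every $u\in\mathcal V$,

$$
\mathcal W(u^\varepsilon)\le\mathcal W(u)+\varepsilon\sum_k\mathbb E|u_k|^2,
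$$

which proves the last assertion. $\square$

## References

[1] X. Li, A. H. Tai, F. Tian, A class of discrete-time mean-field stochastic linear-quadratic optimal control problems with financial application, arXiv:1706.04316 (2017).

[2] J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, *SIAM J. Control Optim.* 51 (2013).

[3] R. Elliott, X. Li, Y.-H. Ni, Discrete time mean-field stochastic linear-quadratic optimal control problems, *Automatica* 49 (2013).

[4] Y.-H. Ni, J.-F. Zhang, X. Li, Indefinite mean-field stochastic linear-quadratic optimal control, *IEEE Trans. Automat. Control* 60 (2015).

[5] T. Song, B. Liu, Open-loop and closed-loop solvabilities for discrete-time mean-field stochastic linear quadratic optimal control problems, arXiv:2306.14496.

[6] Q. Qi, Z. Liu, Q. Zhang, X. Lv, Decentralized control for discrete-time mean-field systems with multiple controllers of delayed information, arXiv:2309.01341.

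[7] J. Xiong, W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621.

[8] G. Shao, Z. Q. Xu, Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721.

[9] H. Scarf, A min-max solution of an inventory problem, in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.

[10] I. Popescu, Robust mean-covariance solutions for stochastic optimization, *Oper. Res.* 55 (2007).

[11] J. Y.-M. Li, Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization, *Oper. Res.* 66 (2018).

[12] L. Chen, S. He, S. Zhang, Tight bounds for some risk measures, with applications to robust portfolio selection, *Oper. Res.* 59 (2011).

[13] B. Van Parys, D. Kuhn, P. Goulart, M. Morari, Distributionally robust control of constrained stochastic systems, *IEEE Trans. Automat. Control* 61 (2016).

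[14] D. Bertsimas, D. Iancu, P. Parrilo, Optimality of affine policies in multistage robust optimization, *Math. Oper. Res.* 35 (2010).

[15] B. Taşkesen, D. Iancu, Ç. Koçyiğit, D. Kuhn, Distributionally robust linear quadratic control, *NeurIPS* (2023).

[16] H. Föllmer, A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., De Gruyter, 2016.

[17] D. Li, W.-L. Ng, Optimal dynamic portfolio selection: multiperiod mean-variance formulation, *Math. Finance* 10 (2000).

[18] H. P. Mulholland, C. A. Rogers, Representation theorems for distribution functions, *Proc. London Math. Soc.* (3) 8 (1958).

[19] G. Winkler, Extreme points of moment sets, *Math. Oper. Res.* 13 (1988).

[20] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[21] I. Ekeland, R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[22] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958).

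[23] J. F. Sturm, S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28 (2003).
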